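\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\np}{\ensuremath{\mathcal{NP}}}

\title[Fractional 0--1 programming without submodularity]{Fractional 0--1 programming without submodularity: the approximation threshold for monotone sums of ratios under capacity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the maximization of a sum of arbitrarily many linear 0--1 ratios, with nonnegative numerator and positive denominator coefficients, under a fixed number of capacity constraints. The objective is known to be submodular if every ratio is monotone. We determine what can be achieved if only the sum is monotone over the feasible region, in which case submodularity and the greedy guarantee can both fail. The answer depends on the diversion ratio $\gamma$, the largest fraction of its own contribution that a new element takes from those already selected. The objective is monotone exactly when $\gamma\le1$. For $0<\gamma\le 1$ and fixed $\eps>0$, we give a randomized polynomial-time $(e^{-\gamma}-\eps)$-approximation, and prove that the factor $e^{-\gamma}+\eps$ is \np-hard under a single cardinality constraint. Thus, the threshold for monotone sums is $1/e$. For every $\gamma>1$, all constant factors are \np-hard, even for unconstrained assortment optimization under the mixed logit model.
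\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the multiple-ratio fractional 0--1 program
\begin{equation}\label{eq:intro}
\max_{x\in\F}\; f(x):=\sum_{k\in M}\frac{\sum_{i\in N}a_{ki}x_i}{b_{k0}+\sum_{i\in N}b_{ki}x_i},
\end{equation}
with $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$ and $\F=\{x\in\{0,1\}^n:\ Dx\le d\}$. We identify a set $S\subseteq N$ with its indicator vector $\one_S$. The data are rational and satisfy two assumptions.

\smallskip
\textbf{A1:} $a_{ki}\ge0$, $b_{k0}>0$ and $b_{ki}>0$ for all $k\in M$ and $i\in N$.

\textbf{A2:} $D\ge0$, $d\ge0$, and the number $q\ge1$ of rows of $D$ is a constant.
\smallskip

Assumption \textbf{A1} holds in assortment optimization under the mixed multinomial logit (MMNL) model, where each ratio describes a customer segment. Assumption \textbf{A2} covers a cardinality constraint and any fixed number of capacity constraints. The number of ratios, $m$, is part of the input.

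Without further conditions, \eqref{eq:intro} is \np-hard to approximate within a factor $1/m^{1-\delta}$ for any $\delta>0$, and the known approximation schemes need $m$ to be fixed \cite{DGZ}. Guarantees that are independent of $m$ have been obtained in terms of the largest and smallest product revenues. Berbeglia and Joret \cite{BJ} prove the factor $1/(1+\ln(r_{\max}/r_{\min}))$ in the unconstrained case; see also \cite{AFLS}. Pham and Mai \cite{PM} prove the factor $(1-1/e)r_{\min}/r_{\max}$ under a cardinality constraint. Both factors tend to zero as the revenues spread out.

Han, G\'omez and Prokopyev \cite{HGP} identify a structural reason for tractability: a ratio that is monotone nondecreasing over $\F$ is also submodular over $\F$. If all $m$ ratios are monotone, then the greedy algorithm achieves $1-1/e$ under a cardinality constraint \cite{NWF}, which is optimal \cite{EU,Feige}. They interpret monotonicity as limited cannibalization, meaning that an additional product does not lower the revenue of the firm. That interpretation concerns total revenue, whereas their result needs monotonicity in every segment. The latter requirement is much stronger. It fails when a cheap product attracts new buyers in most segments but makes a single segment trade down. This raises the question of whether limited cannibalization is itself enough for a constant factor.

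\textbf{Contributions and outline.} We answer this question and find the best possible factor. In Section~\ref{sec:prelim}, we measure cannibalization by the \emph{diversion ratio} $\gamma$ of the whole objective. The function $f$ is monotone over $\F$ exactly when $\gamma\le1$. We also show that the greedy algorithm has no constant guarantee for monotone sums, even with two ratios.

Section~\ref{sec:main} contains the main result. Under \textbf{A1} and \textbf{A2}, and unless $\np=\mathcal{RP}$, the supremum of the constant factors achievable in randomized polynomial time on instances with diversion ratio at most $\gamma$ is
\[
e^{-\gamma}\quad\text{if } 0\le\gamma\le1,\qquad\qquad 0\quad\text{if }\gamma>1 .
\]
Theorem~\ref{thm:alg} provides the algorithm, and Theorems~\ref{thm:hard} and~\ref{thm:beyond} provide the hardness results. In particular, monotonicity of the sum yields the factor $1/e-\eps$, whatever the number of ratios and the spread of their coefficients. Moreover, on the scale of $\gamma$, monotonicity is the exact boundary of constant-factor approximability.

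The algorithm moves a fractional solution according to the elements' own contributions, in place of their marginal values. This idea comes from the valid utility games of Vetta \cite{Vetta} and their no-regret analysis \cite{BHLR,Roughgarden}. That line of argument leads to the factor $1/2$, as does the correlation gap bound of \cite{AE} for a related class of non-submodular revenue functions. However, it applies monotonicity to the union of two feasible solutions. Our hypothesis, like that of \cite{HGP}, concerns feasible sets only, and Theorem~\ref{thm:hard} shows that $1/2$ is then out of reach for $\gamma>\ln2$. We instead integrate the hypothesis along a path from an optimal solution to the current one, and use a probabilistic representation of ratios to bound the loss on this path.

In Section~\ref{sec:app}, we apply the results to assortment optimization and facility location. The algorithm extends to every random utility model whose choice probabilities can be evaluated. We note that the instances of Theorem~\ref{thm:hard} have segment-dependent revenues, so we do not claim that $e^{-\gamma}$ is optimal when all segments pay the same prices. Section~\ref{sec:conclusion} concludes.

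\section{Preliminaries}\label{sec:prelim}

\textbf{Shares and the diversion ratio.} We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $\OPT$ for the optimal value of \eqref{eq:intro}. The \emph{share} of $i\in N$ in the presence of $S\subseteq N$ is
\[
u_i(S):=\sum_{k\in M}\frac{a_{ki}}{b_{k0}+\sum_{l\in S+i}b_{kl}} .
\]
It is nonincreasing in $S$ and does not depend on whether $i\in S$. We have $u_i(S)\le f(\{i\})$ and $f(S)=\sum_{i\in S}u_i(S)$. An element $j\notin S$ diverts from $S$ the amount
\[
c_j(S):=\sum_{i\in S}\big(u_i(S)-u_i(S+j)\big)\ge0 .
\]
We say that an instance has \emph{diversion ratio at most} $\gamma$ if
\begin{equation}\label{eq:div}
c_j(S)\le\gamma\,u_j(S)\qquad\text{for all $S\subseteq N$ and $j\notin S$ with } S+j\in\F .
\end{equation}
The name is borrowed from the aggregate diversion ratio of antitrust economics \cite{KS}. Since $f(S+j)-f(S)=u_j(S)-c_j(S)$, condition \eqref{eq:div} with $\gamma=1$ states precisely that $f$ is monotone nondecreasing over $\F$.

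\textbf{Blocking sets and multilinear extensions.} The only property of ratios that the algorithm needs is the following form of the classical fact that logit choice is a random utility model.

\begin{lemma}\label{lem:block}
For each $i\in N$ there are weights $\mu_i(J)\ge0$, $J\subseteq N-i$, such that
\begin{equation}\label{eq:block}
u_i(S)=\sum_{J:\ J\cap S=\emptyset}\mu_i(J)\qquad\text{for all }S\subseteq N.
\end{equation}
\end{lemma}
\begin{proof}
We have $u_i(S)=\sum_k a_{ki}\int_0^\infty e^{-t(b_{k0}+b_{ki})}\prod_{j\in S-i}e^{-tb_{kj}}\,dt$. The product is the probability that $S$ misses a random set containing each $j\ne i$ independently with probability $1-e^{-tb_{kj}}$.
\end{proof}

For $x\in[0,1]^N$, let $R(x)$ contain each $i$ independently with probability $x_i$. Define $F(x):=\E f(R(x))$, $U_i(x):=\E u_i(R(x))$ and $C_j(x):=\E c_j(R(x)-j)$. By \eqref{eq:block},
\begin{equation}\label{eq:multi}
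U_i(x)=\sum_J\mu_i(J)\prod_{j\in J}(1-x_j),\qquad F(x)=\sum_{i}x_iU_i(x),\qquad C_j(x)=-\sum_i x_i\,\partial_jU_i(x).
\end{equation}
In particular, $\partial_jU_i\le0$ on $[0,1]^N$.

\textbf{Monotone sums and greedy algorithms.} The implication from monotonicity to submodularity does not survive the addition of a second ratio.

\begin{example}\label{ex:greedy}
Let $\F=\{S:\ |S|\le p\}$ with $p\ge3$. Let $N$ be the disjoint union of $\{1\}$ and two sets $T$ and $Z$ of size $p$, and put
\[
f(S)=|S\cap T|+\frac2p\,|S\setminus T|+\frac{|S\cap\{1\}|}{1+p\,|S\cap T|}.
\]
Every marginal value is at least $1/(p+1)$, so $f$ is increasing. The greedy algorithm first selects element $1$. After that, elements of $Z$ have marginal value $2/p$ and elements of $T$ have marginal value $1/(p+1)$. The algorithm therefore ends with value $3$, while $f(T)=p$. All comparisons are strict, so they persist when the zero denominator coefficients are made slightly positive, as \textbf{A1} requires.\qed
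\end{example}

\section{The approximation threshold and its implications}\label{sec:main}

\subsection{Monotonicity implies approximability}\label{sec:alg}

We begin with the positive result.

\begin{theorem}\label{thm:alg}
Fix $q$ and $\eps>0$. There is a randomized polynomial-time algorithm that returns a feasible solution $S$ of \eqref{eq:intro} with the following property. If \textbf{A1} and \textbf{A2} hold and the diversion ratio is at most $\gamma\in[0,1]$, then $\E f(S)\ge(e^{-\gamma}-\eps)\OPT$. The algorithm need not know $\gamma$.
\end{theorem}

For now, let $\gamma\in(0,1]$ be known. Let $1/\eps\ge4$ be an integer and put $\delta:=\eps^3/(16q)$. We first assume that all elements are small, in the sense that we are given a matrix $A$ with
\begin{equation}\label{eq:small}
A\in[0,\delta]^{q\times n}\qquad\text{and}\qquad A\one_S\le\one\ \Longrightarrow\ S\in\F .
\end{equation}
The general case is reduced to this one at the end of the subsection. Define
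\[
P:=\{x\in[0,1]^N:\ Ax\le(1-\eps)\one\}.
\]
The algorithm follows the vector field
\begin{equation}\label{eq:score}
G_i(x):=(1-\gamma x_i)\,U_i(\hat x),\qquad\text{where }\hat x_j:=1-e^{-x_j}\text{ for all }j\in N.
\end{equation}
We show that $F(x)$ is large when $\langle G(x),x\rangle$ is large (Lemma~\ref{lem:own}), and also when $\langle G(x),\one_T\rangle$ is small for a good solution $T$ (Lemma~\ref{lem:path}). Online gradient ascent ensures that, on average, the first inner product is almost as large as the second.

Our first step transfers \eqref{eq:div} to fractional points. It matters that the error vanishes at the integral end of a segment, because a uniform error could not be tolerated at $\gamma=1$.

\begin{lemma}\label{lem:frac}
Let $x,\one_T\in P$, $z\in[0,1]$ and $y=(1-z)\one_T+zx$. Then
\begin{equation}\label{eq:frac}
C_j(y)\le\gamma(1+\eps z)\,U_j(y)\qquad\text{for all }j\in N.
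\end{equation}
Moreover, $\E\big[f(R(x))\,\one[R(x)\in\F]\big]\ge(1-\eps)F(x)$.
\end{lemma}
\begin{proof}
Write $R=R(y)$. The quantity $y_l(1-y_l)$ is at most $zx_l$ for $l\notin T$ and at most $z$ for $l\in T$. Hence, each coordinate of $A\one_R$ has variance at most $2\delta z$, and its mean is at most $1-\eps$. Since $2\delta\le\eps/2$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big[A\one_R\le(1-2\delta)\one\big]\ge1-8q\delta z/\eps^2=1-\eps z/2 .
\end{equation}
Applying \eqref{eq:div} on the event $R+j\in\F$, and then \eqref{eq:block}, we get
\[
\gamma U_j(y)\ge\sum_i\sum_{J\ni j}\mu_i(J)\Pr\big[i\in R,\ (J-j)\cap R=\emptyset,\ R+j\in\F\big].
\]
Conditioned on the first two events, $R$ is distributed as $(R'+i)\setminus(J-j)$, where $R'$ is an unconditioned copy of $R$. Thus $R+j\subseteq R'+i+j$, and by \eqref{eq:cheb} the third event has conditional probability at least $1-\eps z/2$. Without the third event, the sum equals $C_j(y)$. Now \eqref{eq:frac} follows from $(1-\eps z/2)^{-1}\le1+\eps z$.

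For the last claim, take $z=1$. The expectation equals $\sum_{i,J}\mu_i(J)\Pr[i\in R,\ J\cap R=\emptyset,\ R\in\F]$, and the same conditioning applies.
\end{proof}

\begin{lemma}\label{lem:own}
For every $x\in P$, we have $F(x)\ge\langle G(x),x\rangle$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let $y=\hat x+t(x-\hat x)$. Then $(1-1/e)x\le\hat x\le y\le x$, so $y\in P$. Lemma~\ref{lem:frac}, applied to $y$ with $z=1$, gives $C_j(y)\le\gamma(1+\eps)U_j(y)\le\gamma(1+\eps)U_j(\hat x)$. As $0\le x_j-\hat x_j\le x_j^2/2$, we obtain
\[
-\frac{d}{dt}\sum_ix_iU_i(y)=\sum_j(x_j-\hat x_j)\sum_ix_i\big(-\partial_jU_i(y)\big)
\le\frac{e}{2(e-1)}\sum_jx_j^2\,C_j(y)\le\gamma\sum_jx_j^2\,U_j(\hat x).
\]
The last step uses $e(1+\eps)\le2(e-1)$, which holds for $\eps\le1/4$. Integration over $t$ yields $\sum_ix_iU_i(\hat x)-F(x)\le\gamma\sum_jx_j^2U_j(\hat x)$, which is the claim.
\end{proof}

The constant $e^{-\gamma}$ comes from the next inequality. For $\theta\ge0$, define
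\[
\Psi(\theta):=\int_0^1z^{\gamma-1}(1-z)\,\theta e^{-\theta z}\,dz .
\]

\begin{lemma}\label{lem:scalar}
There is $\kappa\in[0,1/\gamma]$ such that $\Psi(\theta)+\kappa e^{-\theta}\ge(1+\kappa)e^{-\gamma}$ for all $\theta\ge0$.
\end{lemma}
\begin{proof}
The function $\varphi(z)=z^{\gamma-1}(1-z)$ is nonincreasing because $\gamma\le1$. Integration by parts gives $\Psi(\theta)=\psi(e^{-\theta})$, where
\[
\psi(s)=\int_0^1(1-s^z)\big(-\varphi'(z)\big)\,dz .
\]
Thus, $\psi$ is convex and nonincreasing on $(0,1]$. At $\theta=\gamma$, the integrand defining $\Psi$ is the derivative of $z^\gamma e^{-\gamma z}$, so $\Psi(\gamma)=e^{-\gamma}$. Put $\kappa:=-\psi'(e^{-\gamma})=e^\gamma\Psi'(\gamma)\ge0$. The claimed inequality says that $\psi$ lies above its tangent at $e^{-\gamma}$. Finally, $\Psi(\theta)/\theta$ is decreasing, so $\Psi'(\gamma)\le\Psi(\gamma)/\gamma$ and $\kappa\le1/\gamma$.
\end{proof}

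The following lemma is the main step of the proof.

\begin{lemma}\label{lem:path}
For all $x,\one_T\in P$, we have $e^{\eps}F(x)+\kappa\langle G(x),\one_T\rangle\ge(1+\kappa)e^{-\gamma}f(T)$.
\end{lemma}
\begin{proof}
Let $y(z)=(1-z)\one_T+zx$, and define
\[
L_i(z):=-\sum_{j\notin T}x_j\,\partial_jU_i(y(z))\ge0 .
\]
This is the rate at which the elements entering from outside $T$ reduce the share of $i$. The coordinates of $y(z)$ in $T$ are nonincreasing, so \eqref{eq:multi} gives
\begin{equation}\label{eq:rates}
\frac{d}{dz}U_i(y(z))\ge-L_i(z),\qquad\qquad\sum_{j\notin T}x_jC_j(y(z))=\sum_{i\in N}y_i(z)L_i(z).
\end{equation}
The weight $\lambda(z):=z^{\gamma-1}e^{\gamma\eps z}$ satisfies $(z\lambda(z))'=\gamma(1+\eps z)\lambda(z)$. Multiply \eqref{eq:frac} by $x_j\lambda(z)$, sum over $j\notin T$ and integrate. Using \eqref{eq:rates} and integration by parts, we find
\begin{align*}
\sum_{i\in N}\int_0^1\lambda(z)y_i(z)L_i(z)\,dz
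&\le\sum_{i\notin T}x_i\int_0^1(z\lambda(z))'\,U_i(y(z))\,dz\\
&\le\lambda(1)\sum_{i\notin T}x_iU_i(x)+\sum_{i\notin T}\int_0^1\lambda(z)\,zx_i\,L_i(z)\,dz .
\end{align*}
For $i\notin T$ we have $y_i(z)=zx_i$, so the integrals indexed by these elements cancel. Since $\lambda(z)\ge z^{\gamma-1}$ and $\lambda(1)\le e^\eps$, it follows that
\begin{equation}\label{eq:exchange}
e^\eps F(x)\ge\sum_{i\in T}\left(x_iU_i(x)+\int_0^1\varphi_i(z)L_i(z)\,dz\right),\qquad\varphi_i(z):=z^{\gamma-1}(1-z+zx_i).
\end{equation}

Expand $U_i$ and $L_i$ over the sets $J$ as in \eqref{eq:multi}. All terms are nonnegative, and we keep only those with $J\cap T=\emptyset$. For such a set, put $\Pi(z)=\prod_{j\in J}(1-zx_j)$ and $\theta=\sum_{j\in J}x_j$. The coefficient of $\mu_i(J)$ on the right-hand side of \eqref{eq:exchange} is
\[
x_i\Pi(1)-\int_0^1\varphi_i(z)\Pi'(z)\,dz=x_i+\int_0^1\big(1-\Pi(z)\big)\big(-\varphi_i'(z)\big)\,dz .
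\]
Here we used $\varphi_i(1)=x_i$, and $\varphi_i(z)(1-\Pi(z))\to0$ as $z\to0$. The function $\varphi_i$ is nonincreasing and $\Pi(z)\le e^{-\theta z}$. Hence, the coefficient does not increase if $\Pi(z)$ is replaced by $e^{-\theta z}$, and it is at least
\[
x_ie^{-\theta}+\int_0^1\varphi_i(z)\,\theta e^{-\theta z}\,dz\ \ge\ x_ie^{-\theta}+\Psi(\theta).
\]
By \eqref{eq:score}, the coefficient of $\mu_i(J)$ in $G_i(x)$ is $(1-\gamma x_i)e^{-\theta}$, and the other terms of $G_i(x)$ are nonnegative. Since $\kappa\gamma\le1$, Lemma~\ref{lem:scalar} gives
\[
x_ie^{-\theta}+\Psi(\theta)+\kappa(1-\gamma x_i)e^{-\theta}\ \ge\ \Psi(\theta)+\kappa e^{-\theta}\ \ge\ (1+\kappa)e^{-\gamma}.
\]
It remains to observe that the weights $\mu_i(J)$ with $i\in T$ and $J\cap T=\emptyset$ sum to $f(T)$.
\end{proof}

Algorithm~\ref{alg:share} is the online gradient method of Zinkevich \cite{Zinkevich}, applied to unbiased samples of $G$. It does not use the weights $\mu_i(J)$.

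\begin{algorithm}
\caption{Share ascent for instances satisfying \eqref{eq:small}}
\label{alg:share}
\begin{enumerate}
\item[\emph{Step 1.}] Set $x^1:=0$, $I:=(n/\eps)^2$ and $f_{\max}:=\max_if(\{i\})$. If $f_{\max}=0$, return $\emptyset$.
\item[\emph{Step 2.}] For $t=1,\dots,I$, draw $S^t\sim R(x^t)$ and $\hat S^t\sim R(\hat x^t)$. Set $g^t_i:=(1-\gamma x^t_i)\,u_i(\hat S^t)$ for all $i\in N$. Let $x^{t+1}$ be the Euclidean projection of $x^t+g^t/(f_{\max}\sqrt I)$ onto $P$.
\item[\emph{Step 3.}] Return the best feasible set among $S^1,\dots,S^I$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
First suppose that \eqref{eq:small} holds, and let $\one_T\in P$. Singletons are feasible, so $0\le g_i^t\le f_{\max}\le\OPT$. Projection onto $P$ does not increase the distance to $\one_T$. Therefore,
\[
\|x^{t+1}-\one_T\|^2\le\|x^t-\one_T\|^2-\frac{2\langle g^t,\one_T-x^t\rangle}{f_{\max}\sqrt I}+\frac nI .
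\]
Summing over $t$ gives $\frac1I\sum_t\langle g^t,\one_T-x^t\rangle\le nf_{\max}/\sqrt I\le\eps\OPT$. Let $\Phi:=\frac1I\sum_t\E F(x^t)$. Since $\E[g^t\mid x^t]=G(x^t)$, Lemma~\ref{lem:own} implies $\frac1I\sum_t\E\langle G(x^t),\one_T\rangle\le\Phi+\eps\OPT$. By Lemma~\ref{lem:path},
\[
(1+\kappa)e^{-\gamma}f(T)\le e^\eps\Phi+\kappa(\Phi+\eps\OPT)\le(1+\kappa)(e^\eps\Phi+\eps\OPT).
\]
By the last claim of Lemma~\ref{lem:frac}, the returned set $S$ satisfies
\begin{equation}\label{eq:smallbound}
\E f(S)\ge(1-\eps)\Phi\ge(1-\eps)e^{-\eps}\big(e^{-\gamma}f(T)-\eps\OPT\big)\ge e^{-\gamma}f(T)-3\eps\OPT .
\end{equation}

We remove \eqref{eq:small} by partial enumeration, as is customary for capacity constraints \cite{KST}. Let $\ell:=\lceil q/(\delta\eps)\rceil$. For every $Q\in\F$ with $|Q|\le\ell$, record $Q$ as a candidate, put $d':=d-D\one_Q$, and restrict the ground set to
\[
N_Q:=Q\cup\{i\notin Q:\ D_{ri}\le\delta d'_r\text{ for all }r\}.
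\]
Set $A_{ri}:=D_{ri}/d'_r$ if $i\in N_Q\setminus Q$ and $d'_r>0$, and $A_{ri}:=0$ otherwise. The restricted instance satisfies \eqref{eq:div} and \eqref{eq:small}. We run Algorithm~\ref{alg:share} on it and record the output as another candidate. The best candidate is returned.

Let $T^*$ be optimal. If $|T^*|\le\ell$, then $T^*$ is a candidate. Otherwise, consider the set $Q$ of the $\ell$ elements of $T^*$ with the largest shares $u_i(T^*)$. Every other element of $T^*$ has share at most $\OPT/\ell$. At most $q/\delta$ of them lie outside $N_Q$, so the shares of $T_1:=T^*\cap N_Q$ sum to at least $(1-\eps)\OPT$.

Now maximize $\sum_iu_i(T^*)x_i$ over $x\in[0,1]^{T_1\setminus Q}$ subject to $Ax\le(1-\eps)\one$. The constant vector $1-\eps$ is feasible, and an optimal vertex has at most $q$ fractional coordinates. Let $T$ consist of $Q$ and the coordinates of this vertex that equal one. Then $\one_T\in P$ and
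\[
f(T)\ge\sum_{i\in T}u_i(T^*)\ge\big((1-\eps)^2-q/\ell\big)\OPT\ge(1-3\eps)\OPT .
\]
Together with \eqref{eq:smallbound}, this gives the factor $e^{-\gamma}-6\eps$.

If $\gamma$ is unknown or zero, we repeat the procedure for all multiples of $\eps$ in $(0,1]$, which costs at most a further $\eps$. There are polynomially many iterations in total, and each projection is a convex quadratic program. The iterates can be rounded down to polynomially many bits, which keeps them in $P$. This rounding, and sampling with the same precision, change the bound by an exponentially small multiple of $\OPT$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{A matching hardness result}\label{sec:hard}

We now show that the factor in Theorem~\ref{thm:alg} cannot be improved.

\begin{theorem}\label{thm:hard}
For every $\gamma\in(0,1]$ and $\eps>0$, it is \np-hard to approximate \eqref{eq:intro} within the factor $e^{-\gamma}+\eps$ on instances that satisfy \textbf{A1}, have $\F=\{S:\ |S|\le p\}$, and have diversion ratio at most $\gamma$.
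\end{theorem}

The reduction is from Label Cover. An instance is a biregular bipartite graph $(V,W,E)$ with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $W$. It satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use the following known result, whose smoothness condition is due to Khot \cite{Khot}.

\begin{proposition}[\cite{ALMSS,Khot,Raz}]\label{prop:lc}
For every $\delta>0$ there are finite sets $\Sigma,\Sigma'$ for which it is \np-hard to distinguish value $1$ from value at most $\delta$. This holds even for \emph{smooth} instances, in which $\Pr_e[\pi_e(a)=\pi_e(a')]\le\delta$ for all $v\in V$ and distinct $a,a'\in\Sigma$, where $e$ is a uniform edge at $v$.
\end{proposition}

Smoothness follows from the usual statement by a short construction. Take $V^s$ as the left side and $\Sigma^s$ as its label set, with $s=\lceil1/\delta\rceil$. An edge replaces one coordinate by a neighbor and projects the label in that coordinate only. Value $1$ is preserved. The edges split into copies of the original instance, so the value does not increase. Two distinct labels can have equal projections for at most one choice of the coordinate.

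Our objective is close to $g(S)e^{-\gamma B(S)}$. Here $g$ roughly counts the selected labels, and $B$ is a coverage function in the spirit of Feige's reduction \cite{Feige}. A labeling that satisfies all edges has $g=1$ and $B\approx0$. If the value is small, then $B$ is almost as large as $g$ on every feasible set.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By decreasing $\gamma$ slightly, we may assume that it is rational. We also assume that $h:=1/\eps\ge2$ is an integer. Define
\[
\sigma_\nu:=\gamma\int_0^1(1-\xi)^{\nu-1}\xi^{\gamma-1}\,d\xi\qquad(\nu\ge1),\qquad\sigma_0:=0 .
\]
Then $\sigma_1=1$, the sequence $\sigma_1,\sigma_2,\dots$ decreases to zero, and the recurrence of the beta function gives
\begin{equation}\label{eq:sigma}
\nu(\sigma_\nu-\sigma_{\nu+1})=\gamma\sigma_{\nu+1}\qquad(\nu\ge1).
\end{equation}
Choose $\nu_0\ge1$ with $\sigma_{\nu_0}\le\eps$, and set
\[
\Gamma:=\max\{\nu_0,h\}/\eps,\qquad\ell:=\lceil(2\log_2\Gamma+1)/\eps\rceil,\qquad\bar K:=2^\ell,\qquad\delta:=\eps/(h\bar K^2).
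\]
Take a smooth instance from Proposition~\ref{prop:lc} with this $\delta$. Let $N:=V\times\Sigma$ and $p:=|V|\ge2$.

\emph{Construction.} Consider the following experiment. Choose $w\in W$ uniformly, and then $h$ independent uniform edges $e_t=(v_t,w)$ at $w$. Independently, choose $K$ uniformly from $\{2,4,\dots,2^\ell\}$, and then a uniformly random map $H:\Sigma'\to\{1,\dots,K\}$. By biregularity, each $e_t$ is a uniform edge and each $v_t$ is uniform in $V$. For $c\in\{1,\dots,\bar K\}$, put
\[
Z_{t,c}:=\{(v_t,a):\ H(\pi_{e_t}(a))=c\},\qquad Z_c:=Z_{1,c}\cup\dots\cup Z_{h,c}.
\]
For $S\subseteq N$, write $\nu_c:=|S\cap Z_{1,c}|$ and define
\begin{gather*}
g_i(S):=\E\sum_{c:\ i\in Z_{1,c}}\sigma_{|(S+i)\cap Z_{1,c}|},\qquad g(S):=\sum_{i\in S}g_i(S)=\E\sum_c\nu_c\sigma_{\nu_c},\\
B(S):=\frac1h\,\E\,\big|\{c:\ Z_c\cap S\ne\emptyset\}\big|,\qquad\phi(S):=\Big(1-\frac{\gamma B(S)}{\bar K+\gamma}\Big)^{\bar K}.
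\end{gather*}
Note that $g_i(S)\le1/p$. We first work with the shares $\bar u_i(S):=g_i(S)\phi(S+i)$, whose objective is $\bar f(S)=g(S)\phi(S)$. Let $\bar c_j(S)$ denote the corresponding diverted amounts.

\emph{Diversion ratio.} Let $|S|<p$ and $j\notin S$. Write $g_j(S)=\alpha+\beta$, where $\alpha$ collects the terms with $\nu_c=0$ and $\beta$ collects those with $\nu_c\ge1$. By \eqref{eq:sigma},
\[
\sum_{i\in S}\big(g_i(S)-g_i(S+j)\big)=\gamma\beta .
\]
If $Z_c$ contains $j$ and misses $S$, then the same holds for some $Z_{t,c}$. By symmetry in $t$, we get $B(S+j)-B(S)\le\alpha\le1/p$. In particular, $B\le1$ on $\F$. Bernoulli's inequality then gives
\[
\frac{\phi(S+j)}{\phi(S)}\ge\Big(1-\frac{\gamma\alpha}{\bar K}\Big)^{\bar K}\ge1-\gamma\alpha .
\]
Since $g(S)\le1-1/p\le1-\gamma\alpha$, it follows that $g(S)(\phi(S)-\phi(S+j))\le\gamma\alpha\,\phi(S+j)$. Hence,
\begin{equation}\label{eq:idealdiv}
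\bar c_j(S)=g(S)\big(\phi(S)-\phi(S+j)\big)+\gamma\beta\,\phi(S+j)\le\gamma(\alpha+\beta)\phi(S+j)=\gamma\bar u_j(S).
\end{equation}

\emph{Value one.} Suppose that a labeling satisfies all edges, and let $S$ consist of the $p$ pairs $(v,a)$ in which $a$ is the label of $v$. In every outcome, exactly one element of $S$ belongs to $\bigcup_cZ_{1,c}$, and exactly one set $Z_c$ meets $S$. Thus $g(S)=1$, $B(S)=\eps$ and $\bar f(S)\ge1-\eps$.

\emph{Value at most $\delta$.} Let $|S|\le p$. We claim that
\begin{equation}\label{eq:sound}
g(S)\le B(S)+5\eps .
\end{equation}
Let $n_v$ be the number of labels $a$ with $(v,a)\in S$, so that $\E n_{v_1}\le1$. Given $K$, call $v$ \emph{light} if $n_v\le K/\Gamma$, \emph{heavy} if $n_v\ge\Gamma K$, and \emph{medium} otherwise. Put $\tau:=\E[n_{v_1}\one[v_1\text{ is light}]]\le1$.

The sum $\sum_c\nu_c\sigma_{\nu_c}$ never exceeds $n_{v_1}$. If $v_1$ is heavy, it is at most $\nu_0K+\eps n_{v_1}\le2\eps n_{v_1}$. A fixed vertex is medium for at most $2\log_2\Gamma+1\le\eps\ell$ of the $\ell$ values of $K$. Consequently,
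\begin{equation}\label{eq:light}
g(S)\le\tau+3\eps .
\end{equation}

Next, let $X:=\{(t,a):\ v_t\text{ is light},\ (v_t,a)\in S\}$. We have $\E|X|=h\tau$ and $|X|\le hK/\Gamma\le\eps K$. Two members of $X$ \emph{collide} if they have the same value of $H(\pi_{e_t}(a))$. The number of sets $Z_c$ that meet $S$ is at least $|X|$ minus the number of colliding pairs. There are three kinds of such pairs.
\begin{enumerate}
\item[(\textit{i})] A pair with different projections $\pi_{e_t}(a)$ collides with probability $1/K$ over the choice of $H$. The expected number of these collisions is at most $\E[|X|^2/K]\le\eps h$.
\item[(\textit{ii})] For each $t$, the expected number of pairs $(t,a),(t,a')$ with equal projections is at most $\bar K^2\delta$. This follows from smoothness, because a light vertex has at most $\bar K$ selected labels.
\item[(\textit{iii})] For each $t\ne t'$, the expected number of pairs $(t,a),(t',a')$ with equal projections is also at most $\bar K^2\delta$. To see this, let $\Lambda$ and $\Lambda'$ be independent random labelings of $V$ that give each vertex a uniform selected label, if it has one. The expected number is at most $\bar K^2$ times
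\[
\Pr\big[\pi_{e_t}(\Lambda(v_t))=\pi_{e_{t'}}(\Lambda'(v_{t'}))\big].
\]
Label $V$ by $\Lambda$, and label each $w\in W$ by $\pi_e(\Lambda'(v))$ for a uniform edge $e=(v,w)$. The displayed probability is the expected fraction of satisfied edges, so it is at most $\delta$.
\end{enumerate}
It follows that $hB(S)\ge h\tau-\eps h-h^2\bar K^2\delta=h(\tau-2\eps)$. With \eqref{eq:light}, this proves \eqref{eq:sound}.

Put $\gamma':=\gamma\bar K/(\bar K+\gamma)$, which lies in $[\gamma-\eps,1]$. The function $te^{-\gamma't}$ is nondecreasing on $[0,1]$, and so
\[
\bar f(S)\le B(S)e^{-\gamma'B(S)}+5\eps\le e^{-\gamma'}+5\eps\le e^{-\gamma}+6\eps .
\]

\emph{Realization by ratios.} We next write $\bar u_i$ in the form \eqref{eq:block} with polynomially many terms. For $i=(v,a)$, run the experiment conditioned on $v_1=v$, and let $Z$ be the set $Z_{1,c}$ that contains $i$. Draw $\xi\in[0,1]$ with density $\gamma\xi^{\gamma-1}$, and let $J_0$ contain each element of $Z-i$ independently with probability $\xi$. Then $g_i(S)=\frac1p\Pr[J_0\cap S=\emptyset]$.

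In a fresh run of the experiment, choose $c\in\{1,\dots,\bar K\}$ uniformly. Let $J_1$ equal $Z_c$ with probability $\gamma\bar K/(h(\bar K+\gamma))$, and let it be empty otherwise. Then $J_1$ meets $S$ with probability $\gamma B(S)/(\bar K+\gamma)$. If $J^*$ is the union of $J_0$ and $\bar K$ independent copies of $J_1$, then
\[
\bar u_i(S)=\tfrac1p\Pr[J^*\cap(S+i)=\emptyset].
\]
Thus, \eqref{eq:block} holds for $\bar u_i$ with $\mu_i(J):=\frac1p\Pr[J^*=J]$, $J\subseteq N-i$. As $h$, $\bar K$, $|\Sigma|$ and $|\Sigma'|$ are constants and $\gamma$ is rational, the nonzero weights are rational and can be listed in polynomial time.

Add $\eps/p$ to each $\mu_i(\emptyset)$, put $\eta:=\gamma\eps/(3pn^2)$, and define
\[
f(x):=\sum_{i\in N}\ \sum_{J:\ \mu_i(J)>0}\frac{\mu_i(J)\,x_i}{1+\eta\sum_{l\in N}x_l+\eta^{-1}\sum_{j\in J}x_j}.
\]
This function satisfies \textbf{A1}. Since $\sum_J\mu_i(J)\le1$, its shares obey $|u_i(S)-\bar u_i(S)-\eps/p|\le n\eta$. By \eqref{eq:idealdiv}, for $|S|<p$ and $j\notin S$,
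\[
c_j(S)\le\gamma\bar u_j(S)+2n^2\eta\le\gamma u_j(S)-\gamma\eps/p+3n^2\eta=\gamma u_j(S).
\]
Thus, every constructed instance has diversion ratio at most $\gamma$. Also, $|f-\bar f|\le2\eps$ on $\F$. It is therefore \np-hard to distinguish $\OPT\ge1-3\eps$ from $\OPT\le e^{-\gamma}+8\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

Taking $\gamma=1$ in Theorems~\ref{thm:alg} and~\ref{thm:hard} answers the question of Section~\ref{sec:intro}.

\begin{corollary}\label{cor:monotone}
Under \textbf{A1} and \textbf{A2}, consider the instances of \eqref{eq:intro} whose objective is monotone nondecreasing over $\F$. For every fixed $\eps>0$, they admit a randomized polynomial-time $(1/e-\eps)$-approximation, and the factor $1/e+\eps$ is \np-hard.
\end{corollary}

\subsection{On non-monotone objectives}\label{sec:beyond}

The threshold does not decrease continuously once $\gamma$ passes one. The proof below uses the geometric prices of the independent set reduction in \cite{DGZ}. In addition, it spreads each conflict over many scales, so that no single product diverts much more than it earns.

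\begin{theorem}\label{thm:beyond}
For every $\gamma>1$ and $\rho\in(0,1]$, it is \np-hard to approximate \eqref{eq:intro} within the factor $\rho$ on instances that satisfy \textbf{A1}, have $\F=2^N$, and have diversion ratio at most $\gamma$. This holds even for MMNL instances, in which $a_{ki}=\omega_kr_ib_{ki}$ for segment probabilities $\omega_k$ and revenues $r_i$.
\end{theorem}
\begin{proof}
By \cite{AFWZ}, there is a constant $\Delta$ such that maximum independent set is \np-hard to approximate within $\rho/6$ in graphs of maximum degree at most $\Delta$. Take such a graph on the vertices $1,\dots,s$, with independence number $\alpha^*$. Define the constants
\[
\eps:=\frac1{\Delta+1},\qquad\ell:=\Big\lceil\frac{4\Delta}{(\gamma-1)\eps}\Big\rceil,\qquad H:=\frac{2^\ell}{\eps^2}.
\]
Let $N$ be the disjoint union of sets $N_1,\dots,N_s$ of size $H$. For $S\subseteq N$, let $n_v:=|S\cap N_v|$, and let $t_v$ be the sum of $n_w$ over the neighbors $w<v$ of $v$. Consider the following sum of $m=s(\ell+1)$ ratios:
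\[
\bar f(S):=\sum_{v=1}^s\left(\frac{n_v}{H}\,\phi(t_v)+\frac{\eps n_v}{1+n_v}\right),\qquad\phi(t):=\frac1\ell\sum_{l=1}^{\ell}\frac1{1+2^{-l}t}.
\]

We first check its diversion ratio. For $t\ge0$,
\[
\phi(t)-\phi(t+1)\le\frac1\ell\sum_{l\ge1}\frac{2^l}{(2^l+t)^2}\le\frac2\ell\int_1^\infty\frac{d\xi}{(\xi+t)^2}=\frac{2}{\ell(1+t)} .
\]
An element $j\in N_w\setminus S$ has share $\bar u_j(S)=\phi(t_w)/H+\eps/(2+n_w)$. Every neighbor $v>w$ of $w$ has $t_v\ge n_w$, and $\phi(t_w)\ge1/(1+\Delta H)$. Hence, $j$ diverts
\begin{equation}\label{eq:slack}
\bar c_j(S)\le\frac{\eps}{2+n_w}+\frac{2\Delta}{\ell(1+n_w)}\le\frac{\gamma\eps}{2+n_w}\le\gamma\bar u_j(S)-\frac{\gamma}{H(1+\Delta H)} .
\end{equation}

Selecting $N_v$ for all $v$ in a maximum independent set gives $\bar f\ge\alpha^*$. Conversely, for any $S$, the set $Y:=\{v:\ n_v\ge\eps H>t_v\}$ is independent. If $v\notin Y$, then either $n_v/H<\eps$ or $\phi(t_v)\le2^\ell/(\eps H)=\eps$. Thus, $\bar f(S)\le|Y|+2\eps s$. Every maximal independent set has at least $\eps s$ vertices. From $S$ we can therefore compute an independent set of size at least $\bar f(S)/3$.

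It remains to pass to an MMNL instance. Let $\eta\in(0,1)$, set $b_{k0}=1$ for all $k$, and give the elements of $N_v$ revenue $\eta^{-2v}$.
\begin{itemize}
\item Segment $k=(v,l)$ has $\omega_k=\eta^{2v-1}/\ell$. It has $b_{ki}=\eta/H$ on $N_v$, and $b_{ki}=2^{-l}$ on $N_w$ for each neighbor $w<v$.
\item Segment $k=v$ has $\omega_k=\eps\eta^{2v}$. It has $b_{ki}=1$ on $N_v$.
\end{itemize}
All remaining $b_{ki}$ equal $\eta^{2s}$. Normalizing the $\omega_k$ only rescales the objective $f$, so we omit this step.

Every coefficient of $f$ is within $\eta$ of the corresponding coefficient of $\bar f$, and the latter lie in $[0,1]$. Hence, each share changes by at most $\zeta:=m(n+1)\eta$. Choose an inverse polynomial $\eta$ with
\[
(2n+1)\zeta\le\min\Big\{\frac1{H(1+\Delta H)},\ \frac\rho4\Big\}.
\]
The instance has polynomial encoding length. By \eqref{eq:slack}, its diversion ratio is at most $\gamma$, and $|f-\bar f|\le\rho/4$. A $\rho$-approximate solution $S$ thus has $\bar f(S)\ge\rho\alpha^*/2$, and yields an independent set of size at least $\rho\alpha^*/6$.
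\end{proof}

\section{Applications}\label{sec:app}

We now return to the two models treated in \cite{HGP}.

\subsection{Assortment optimization problem}

Let product $i$ have revenue $r_i>0$. In the MMNL model, a customer belongs to segment $k$ with probability $\omega_k$. When $S$ is offered, such a customer buys $i\in S$ with probability
\[
\chi_k(i,S)=\frac{v_{ki}}{v_{k0}+\sum_{l\in S}v_{kl}},
\]
where all weights are positive. The expected revenue is $\sum_k\omega_k\,r(S;k)$, with $r(S;k)=\sum_{i\in S}r_i\chi_k(i,S)$.

\subsubsection{Cannibalization across segments}

The share $u_j(S)$ is the sales revenue of product $j$. A direct computation turns \eqref{eq:div} into
\begin{equation}\label{eq:mmnl}
\sum_{k\in M}\omega_k\,\chi_k(j,S+j)\big(r(S;k)-\gamma r_j\big)\le0 .
\end{equation}
Monotonicity of every ratio requires each summand to be nonpositive at $\gamma=1$. Theorem~\ref{thm:alg} requires this only of the sum. Although the algorithm does not need to verify \eqref{eq:mmnl}, a simple certificate is available.

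Let $\F=\{S:\ |S|\le p\}$ and $\bar r_k:=\max_{|S|<p}r(S;k)$, which can be computed in polynomial time \cite{RSS}. Let $\chi^+_{kj}$ and $\chi^-_{kj}$ be the largest and smallest values of $\chi_k(j,S)$ over feasible sets containing $j$. They are found by sorting the weights.

\begin{proposition}\label{prop:cert}
Under this cardinality constraint, the diversion ratio is at most $\gamma$ if
\[
\sum_{k\in M}\omega_k\,\chi^+_{kj}\,(\bar r_k-\gamma r_j)^+\le\sum_{k\in M}\omega_k\,\chi^-_{kj}\,(\gamma r_j-\bar r_k)^+\qquad\text{for all }j\in N .
\]
\end{proposition}
\begin{proof}
In \eqref{eq:mmnl}, bound $r(S;k)$ by $\bar r_k$. Then use $\chi^+_{kj}$ in the positive summands and $\chi^-_{kj}$ in the negative ones.
\end{proof}

When the revenue spread condition of \cite[Proposition~4]{HGP} holds in every segment, we have $\bar r_k\le r_{\min}$, and the left-hand side vanishes at $\gamma=1$. Proposition~\ref{prop:cert} also admits segments in which a product causes losses, provided that the other segments compensate for them.

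\subsubsection{On general random utility models}

In a random utility model, the customer draws a ranking of the products and the no-purchase option, and takes the best available alternative. Let $\mu_i(J)$ be $r_i$ times the probability that $i$ precedes the no-purchase option and that $J$ is exactly the set of products preceding $i$. The sales revenue of $i$ then has the form \eqref{eq:block}. The proof of Theorem~\ref{thm:alg} uses only this representation and evaluations of the shares.

\begin{corollary}
Consider assortment optimization under a random utility model, given by an oracle for its choice probabilities, with constraints satisfying \textbf{A2}. If the diversion ratio is at most $\gamma\le1$, then for every fixed $\eps>0$ there is a randomized polynomial-time $(e^{-\gamma}-\eps)$-approximation.
\end{corollary}

\subsection{$p$-choice facility location problem}

Given positive demands $d_k$, utilities $v_{ki}$ and location weights $w_i$, this problem \cite{TAS} asks for a set of exactly $p$ locations that maximizes
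\[
\sum_{k\in M}d_k\frac{\sum_{i\in S}v_{ki}w_i}{\sum_{i\in S}v_{ki}} .
\]
As observed in \cite{HGP}, for any numbers $0<\beta_k<\min_iv_{ki}$, the objective agrees on sets of size $p$ with
\[
f_\beta(S):=\sum_{k\in M}d_k\frac{\sum_{i\in S}v_{ki}w_i}{p\beta_k+\sum_{i\in S}(v_{ki}-\beta_k)},
\]
which satisfies \textbf{A1}. The guarantee in \cite{HGP} needs the ratio of every demand point to be monotone. For a constant factor, monotonicity of the total suffices.

\begin{corollary}
Suppose that we are given $\beta$ for which $f_\beta$ is monotone nondecreasing over $\{S:\ |S|\le p\}$. Then, for every fixed $\eps>0$, the $p$-choice problem admits a randomized polynomial-time $(1/e-\eps)$-approximation.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:monotone} to $f_\beta$, and extend the returned set arbitrarily to $p$ locations. By monotonicity, its value does not decrease.
\end{proof}

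\section{Conclusion}\label{sec:conclusion}

Under \textbf{A1} and \textbf{A2}, and unless $\np=\mathcal{RP}$, the diversion ratio determines the best constant factor for multiple-ratio fractional 0--1 programs. The threshold is $e^{-\gamma}$ as long as the objective is monotone over the feasible region, and it drops from $1/e$ to zero immediately afterwards. Thus, monotonicity of the sum is what secures a constant factor. Under a cardinality constraint, monotonicity of each ratio raises the worst-case constant from $1/e$ to $1-1/e$. Two questions remain open: whether Theorem~\ref{thm:alg} extends to matroid constraints, and whether $e^{-\gamma}$ can be improved when revenues are common to all segments.

\end{document}
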